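# Single-Timescale Stochastic Approximation With Many Coupled Sequences: Polynomial Dependence on Depth and Its Optimal Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the error of single-timescale stochastic approximation (SA) grows with the number $N$ of coupled lower-level sequences. Known rates are independent of $N$ in their order, but the customary increasing step sizes make the constant exponential in $N$. We show that arranging the step sizes along a lopsided binary tree makes it polynomial. The update is unchanged, and the fixed-point maps need not be smooth. The rates are $O(1/k)$ for a strongly monotone main sequence and $O(1/\sqrt K)$ for a non-concave objective. We also prove a lower bound. If the lower levels have condition number $\kappa\ge10$ and the other constants are normalized, the best constant in the $1/k$ rate is $\kappa^{w_N}$ up to a factor $N^{O(1)}$ that does not depend on $\kappa$. Here $w_N=\log_\tau N-O(1)$ is an explicit integer and $\tau^3=\tau^2+1$. Every monotone arrangement of the step sizes has constant at least $(\kappa/4)^{N-1}/32$.

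## 1 Introduction

Stochastic approximation (Robbins and Monro, 1951) solves $v(x)=0$ from noisy evaluations by iterating $x_{k+1}=x_k+\alpha_k(v(x_k)+\xi_k)$. In bilevel and compositional optimization, evaluating $v$ requires the solutions of further equations, and each solution is tracked by its own sequence. Shen and Chen (2022) formalized this as the multi-sequence single-timescale update

$$
\textbf{(STSA)}\qquad
\begin{aligned}
y^n_{k+1}&=y^n_k+\beta_{k,n}\big(h^n(y^{n-1}_k,y^n_k)+\psi^n_k\big),\quad n=1,\dots,N,\\
x_{k+1}&=x_k+\alpha_k\big(v(x_k,y^1_k,\dots,y^N_k)+\xi_k\big).
\end{aligned}\tag{1}
$$

Here $y^0_k=x_k$, and the ratios of the step sizes converge to positive constants. The goal is a common zero of $v,h^1,\dots,h^N$.

**Prior art on double-sequence SA.** For $N=1$ and strongly monotone increments, Doan (2021) proved a mean-square rate of $O(k^{-2/3})$ with two timescales. The rate $O(1/k)$ was then obtained with smooth fixed points (Shen and Chen, 2022), with a modified update (Doan, 2024), and with neither (Chandak, 2025).

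**Prior art on multi-sequence SA.** Shen and Chen (2022) proved the rate $O(1/k)$ for every $N$, assuming smooth fixed points. Huang et al. (2024) removed smoothness and obtained $\tilde O(1/K)$ at a prescribed horizon $K$. Zeng and Doan (2024) obtained $\tilde O(1/k)$ for a modified update.

These results leave open the size of the constant. Shen and Chen describe theirs as polynomial in $N$, but their proof does not give this. Suppose that the fixed-point maps are 1-Lipschitz and that each $h^n$ has monotonicity modulus 1 and Lipschitz constant $\kappa$. The conditions in their Appendix B then force $\beta_{k,n}\ge(4\kappa^2-o(1))\beta_{k,n-1}$. The last step size, and with it the variance of the last sequence, is exponential in $N$. This leads to the first question.

> **Q1: Can the update (1) attain the rate $O(1/k)$ with a constant that is polynomial in $N$?**

Equal step sizes do not help, because consecutive levels can then resonate and each multiplies an error by about $\kappa$. We therefore also ask:

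> **Q2: Which single-timescale step sizes are best, and what constant do they give?**

**Our contributions.** We answer both questions by letting fast and slow levels alternate along the chain. Table 1 compares the results with earlier work.

**C1) Polynomial dependence on $N$ without smoothness.** With step sizes given by a binary tree, the last iterate of (1) converges at rate $O(1/k)$. For fixed condition numbers and a fixed Lipschitz bound on the composed fixed-point maps, all constants are polynomial in $N$ (Theorem 1).

**C2) The non-strongly-monotone case.** The same arrangement gives the rate $O(1/\sqrt K)$ with a polynomial constant (Theorem 2).

**C3) A matching lower bound.** For every $N\ge2$, the power of $\kappa$ in Theorem 1 is the best possible for single-timescale step sizes. All monotone arrangements are exponentially worse (Theorem 3).

**C4) Application.** We obtain complexities polynomial in depth for chains of bilevel and compositional problems (Corollary 1).

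| | Update | Needs smooth fixed points | Rate | Dependence on $N$ |
|---|---|---|---|---|
| Shen and Chen (2022) | (1) | yes | $O(1/k)$ | at least $(\kappa/4)^{N-1}/32$, by Theorem 3 |
| Huang et al. (2024) | (1) | no | $\tilde O(1/K)$ | not quantified in the theorem |
| Zeng and Doan (2024) | modified | no | $\tilde O(1/k)$ | step sizes spread by $N^{\Omega(N)}$ |
| Chandak (2025) | (1) | no | $O(1/k)$ | $N=1$ only |
| This paper | (1) | no | $O(1/k)$ | $\kappa^{w_N}N^{O(1)}$, with $w_N\le2.62\ln N$ |

*Table 1: The strongly monotone case, with all problem constants except $\kappa$ normalized.*

**Roadmap.** Section 2 states the main results and Section 3 gives the application. The proofs are in the appendices.

## 2 Main Results: Convergence of STSA With Tree-Ordered Step Sizes

We take $N\ge2$; the case $N=1$ follows by appending a dummy level. Write $[N]=\{1,\dots,N\}$, $\beta_{k,0}=\alpha_k$ and $\psi^0_k=\xi_k$. All maps are Borel, all norms are Euclidean, and the iteration starts at $k=0$ from a deterministic point.

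**Assumption 1 (Lipschitz fixed points).** For each $n\in[N]$ and each $u$, the map $h^n(u,\cdot)$ has a unique zero $y^{n,*}(u)$. There is $G\ge1$ such that
$$\Phi_{m,n}:=y^{n,*}\circ\cdots\circ y^{m+1,*}$$
is $G$-Lipschitz for all $0\le m<n\le N$.

No differentiability is assumed. If each $y^{n,*}$ is $L_{y,n}$-Lipschitz, the assumption holds with $G=\prod_n\max\{1,L_{y,n}\}$.

Some dependence on $G$ is unavoidable. If $y^{1,*}\equiv\theta$, $y^{n,*}(u)=2u$ for $n\ge2$, and $v=y^N-x$, then finding the solution means estimating $2^{N-1}\theta$ from noisy observations of $\theta$.

Put $\Phi_{n,n}=\mathrm{id}$ and $v(x):=v(x,\Phi_{0,1}(x),\dots,\Phi_{0,N}(x))$.

**Assumption 2 (Lipschitz increments).** The map $x\mapsto v(x)$ is $L_v$-Lipschitz, each $h^n(u,\cdot)$ is $L_{h,n}$-Lipschitz, and
$$\|v(x,y^{1:N})-v(x,\bar y^{1:N})\|\le L_{v,y}\sum_{n=1}^N\|y^n-\bar y^n\|.$$

**Assumption 3 (Bias and variance).** There is a filtration $(\mathcal F_k)$ such that, for $0\le n\le N$, $\psi^n_k$ is $\mathcal F_{k+1}$-measurable and
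$$\|\mathbb E[\psi^n_k\mid\mathcal F_k]\|^2\le c_n^2\beta_{k,n},\qquad \mathbb E[\|\psi^n_k\|^2\mid\mathcal F_k]\le\sigma_n^2.$$

The noises of different levels may be arbitrarily correlated.

**Assumption 4 (Monotonicity of $h$).** For each $n\in[N]$ there is $\lambda_n>0$ such that
$$\langle y-y^{n,*}(u),h^n(u,y)\rangle\le-\lambda_n\|y-y^{n,*}(u)\|^2\quad\text{for all }u,y.$$

**Tree-ordered step sizes.** Let $T$ be a binary search tree on $[N]$: the left subtree of a node holds smaller labels and its right subtree holds larger ones. Let $\ell_n$ and $r_n$ count the left and right edges on the path from the root to $n$. Define
$$w(T)=\max_{n\in[N]}(3\ell_n+r_n),\qquad w_N=\min_Tw(T).$$

**Lemma 1 (Optimal trees).** Let $\tau\approx1.4656$ be the real root of $\tau^3=\tau^2+1$. Then $\log_\tau N-3<w_N\le\log_\tau N$. An optimal tree consists of $N$ nodes of the infinite binary tree with the smallest values of $3\ell+r$, labeled from left to right.

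For example, $w_8=4$, attained with depths $(1,2,0,2,1,2,3,4)$, and $w_{100}=11$.

Given $\lambda_0\in(0,L_v]$, specified in each theorem, set

$$
\begin{gathered}
\kappa=\max_{n\in[N]}\frac{L_{h,n}}{\lambda_n},\qquad
\kappa_0=\frac{L_v}{\lambda_0},\qquad
\sigma=\max_{0\le n\le N}\max\Big\{\frac{\sigma_n}{\lambda_n},\frac{c_n}{\lambda_n^{3/2}}\Big\},\\
\Gamma=1+\frac{N^2GL_{v,y}}{\lambda_0},\qquad Q=64\kappa G,\qquad B=64\kappa_0G\Gamma,\qquad H=(4Q)^{w(T)}.
\end{gathered}\tag{2}
$$

For a base sequence $(\eta_k)$, the step sizes are
$$\alpha_k=\frac{\eta_k}{\lambda_0},\qquad \beta_{k,n}=\frac{B\,Q^{\ell_n+r_n}}{\lambda_n}\,\eta_k.\tag{3}$$
For an optimal tree, Lemma 1 gives
$$H\le N^{\log_\tau(256\kappa G)}.\tag{4}$$

We measure the errors by
$$\mathcal R_k=\sum_{n=1}^N\mathbb E\|y^n_k-y^{n,*}(y^{n-1}_k)\|^2,\qquad \mathcal E_k=\mathbb E\|x_k-x^*\|^2+\mathcal R_k.$$
Throughout, $C$ denotes an absolute constant.

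### 2.1 The strongly-monotone case

**Assumption 5 (Monotonicity of $v$).** There are $x^*$ and $\lambda_0>0$ such that $v(x^*)=0$ and $\langle x-x^*,v(x)\rangle\le-\lambda_0\|x-x^*\|^2$ for all $x$.

> **Theorem 1.** Let Assumptions 1–5 hold and let $T$ be any binary search tree on $[N]$. Run (1) with the step sizes (3), where $\eta_k=16/(k+k_0)$ and $k_0\ge16(\kappa_0^2+\kappa^2BH)$. Then for all $k\ge0$,
> $$\mathcal E_k\le C(\Gamma^2+N)\,H\left(\frac{\sigma^2GB}{k+k_0}+\frac{G^2Nk_0^2\,\mathcal E_0}{(k+k_0)^2}\right).\tag{5}$$
> Moreover, $x_k\to x^*$ and $y^n_k-y^{n,*}(y^{n-1}_k)\to0$ almost surely.

For an optimal tree and fixed $\kappa G$, (4) shows that the constant, the step-size ratios and the required $k_0$ are all polynomial in $N$.

The cost $3\ell_n+r_n$ has a simple meaning. To keep up with the slower levels, level $n$ needs a step size of order $\kappa^{\ell_n+r_n}/k$, which produces a variance of the same order. This error then passes through $\ell_n$ successively slower levels, and each can multiply its square by $\kappa^2$.

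**Remark 1 (Comparison with prior art in multi-sequence SA).** The assumptions of Shen and Chen (2022, Theorem 1) imply Assumptions 1–5. Theorem 1 keeps both of their conclusions, drops smoothness of the fixed points, and replaces an exponential constant by a polynomial one. Compared with Huang et al. (2024), it also removes the logarithmic factor and the prescribed horizon, and it needs only one-point monotonicity of $h^n$. Huang et al. (2024) and Zeng and Doan (2024) allow more general couplings and noise models than ours. Our proof uses the chain structure of (1).

### 2.2 The non-strongly-monotone case

**Assumption 6.** There is a function $F$ with $\nabla F(x)=v(x)$, and $F(x_k)\le C_F$ for all $k$.

> **Theorem 2.** Let Assumptions 1–4 and 6 hold, and put $\lambda_0=L_v$ and $\Delta=C_F-F(x_0)$. Run (1) with the step sizes (3) and a constant $\eta_k=\eta\le1/(\kappa^2BH)$. Then for all $K\ge1$,
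> $$\frac1K\sum_{k=0}^{K-1}\Big(\frac{\mathbb E\|\nabla F(x_k)\|^2}{L_v^2}+\mathcal R_k\Big)\le C(\Gamma^2+N)\Big(\frac{\Delta/L_v+G^2NH\mathcal R_0}{\eta K}+\sigma^2GBH\eta\Big).\tag{6}$$

An optimal tree and $\eta=\min\{1/(\kappa^2BH),K^{-1/2}\}$ give the rate $O(1/\sqrt K)$ with a constant polynomial in $N$.

### 2.3 A matching lower bound

Let $\mathcal P(N,\kappa)$ be the class of instances, of any dimension and with any starting point, that satisfy Assumptions 1–5 with
$$G=L_v=L_{v,y}=1,\qquad L_{h,n}=\kappa,\qquad \lambda_n=\sigma_n=1,\qquad c_n=0\quad\text{for all }n.$$

A *schedule* is a deterministic choice of positive step sizes with $k\beta_{k,n}\to b_n\in(0,\infty)$ for $0\le n\le N$. It may depend on $N$ and $\kappa$.

A tree is *compatible* with a schedule if $b_n\ge b_m$ whenever $n$ is a child of $m$. Every schedule has a compatible tree: place a minimizer of $b_1,\dots,b_N$ at the root and recurse on both sides. This is the Cartesian tree of Vuillemin (1980).

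> **Theorem 3.** Let $\kappa\ge10$. For every schedule and every compatible tree $T$, some instance in $\mathcal P(N,\kappa)$ has
> $$\liminf_{k\to\infty}k\,\mathcal E_k\ge\tfrac1{32}(\kappa/4)^{w(T)}.\tag{7}$$
> This instance has linear fixed-point maps, jointly Lipschitz increments and bounded martingale noise. Consequently,
> $$\frac{\kappa^{w_N}}{32N^4}\ \le\ \inf_{\text{schedules}}\ \sup_{\mathcal P(N,\kappa)}\ \limsup_{k\to\infty}k\,\mathcal E_k\ \le\ CN^{21}\kappa^{w_N}.\tag{8}$$

For each fixed $N$, the optimal constant is therefore $\Theta(\kappa^{w_N})$. For each fixed $\kappa$, it grows as $N^{\log_\tau\kappa+O(1)}$. The hard instances have linear fixed-point maps, so assuming smoothness would not improve either statement.

**Remark 2 (Monotone step sizes).** If $b_1\le\dots\le b_N$, the path of right edges is compatible, and (7) gives $(\kappa/4)^{N-1}/32$. This covers the step sizes of Shen and Chen (2022). If $b_1\ge\dots\ge b_N$, and in particular if all are equal, the path of left edges gives $(\kappa/4)^{3(N-1)}/32$.

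## 3 Application to chains of bilevel and compositional problems

Let $g^1,\dots,g^N$ be twice continuously differentiable, and consider
$$\max_x\ F(x)=f_0(x)+f(\Phi_{0,N}(x)),\qquad y^{n,*}(u)=\arg\min_yg^n(u,y).$$
A single stage is a bilevel problem. The choice $g^n(u,y)=\frac12\|y-\varphi^n(u)\|^2$ gives multi-level compositional optimization.

### 3.1 Reduction from the generic results

Put $J_n=-\nabla^2_{uy}g^n\,[\nabla^2_{yy}g^n]^{-1}$. The single-loop stochastic gradient method is (1) with
$$h^n=-\nabla_yg^n,\qquad v(x,y^{1:N})=\nabla f_0(x)+J_1(x,y^1)\cdots J_N(y^{N-1},y^N)\nabla f(y^N).\tag{9}$$

**Lemma 2 (Verifying the assumptions).** Suppose that:

- (a) $\lambda I\preceq\nabla^2_{yy}g^n\preceq\kappa\lambda I$ for some $\lambda>0$;
- (b) $\|\nabla f\|\le1$ and $\|J_n\|\le L_n$, where $L_n\ge1$ and $\prod_nL_n\le G$;
- (c) $\nabla f_0$ and $\nabla f$ are $L'$-Lipschitz, and $J_n$ is $L'$-Lipschitz in each argument.

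Then $v(x)=\nabla F(x)$, and Assumptions 1, 2 and 4 hold with $\lambda_n=\lambda$, $L_{h,n}=\kappa\lambda$, $L_{v,y}=2GL'$ and $L_v=2(N+1)G^2L'$.

**Corollary 1.** Suppose that (a)–(c) hold and that the stochastic estimates of (9) satisfy Assumption 3. Regard the constants in the hypotheses and the initial errors as fixed, use an optimal tree, and let $\epsilon\le1$.

- Under Assumption 5, $N^{O(1+\log\kappa G)}\epsilon^{-1}$ iterations give $\mathcal E_k\le\epsilon$.
- If $F$ is bounded above, $N^{O(1+\log\kappa G)}\epsilon^{-2}$ iterations give $\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_k)\|^2\le\epsilon$.

**Remark 3 (Comparison with prior art in compositional optimization).** For the plain tracking update, the power of $\epsilon$ in Yang et al. (2019) depends on $N$. Shen and Chen (2022) removed that dependence, and Corollary 1 also makes the prefactor polynomial. Condition (b) holds with $G=O(1)$ when $L_n=1+O(1/N)$, as for $N$ unrolled gradient steps of size $O(1/N)$.

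## 4 Conclusions

The dependence of STSA on the number of sequences is governed by the order of its step sizes. An ordering with tree $T$ has best constant $\Theta(\kappa)^{w(T)}$. This is exponential in $N$ for monotone orderings and polynomial for optimal trees.

We have not determined the $\kappa$-independent power of $N$ in (8). Theorem 3 concerns the update (1) with step sizes asymptotic to $b_n/k$, and it says nothing about nested-loop or otherwise modified algorithms.

## Appendix A. Additional related works

**Separated timescales and modified updates.** Han et al. (2024) and Sarkar and Aggarwal (2026) study when the slower of two sequences converges at its own rate. For compositional problems, modified updates achieve rates whose order does not depend on depth (Balasubramanian et al., 2022; Jiang et al., 2026).

**String stability.** The amplification of errors along a chain is well known in the control of vehicle strings (Seiler et al., 2004). Non-identical gains have been used there to improve the behavior of long strings (Khatir and Davison, 2004; Barooah et al., 2009). The resonance in our lower bound is of this type.

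**Borrowed tools.** Subtracting an averaged noise sequence from the iterate is a device of Bravo and Cominetti (2024). Chandak (2025) used it to avoid smoothness for two sequences. We use a faster average and apply it only to reference points.

The weighted maximum in Appendix B is a standard small-gain argument (see Dashkovskiy et al., 2007). The telescoping over subtrees follows the pattern of Fenwick (1994). Trees with unequal edge costs, and counts like the one in Lemma 1, are classical (Kapoor and Reingold, 1989).

## Appendix B. Proof of Theorem 1

The subtree rooted at $n$ occupies an interval of labels, which we write as $\{p(n)+1,\dots,q(n)-1\}$. The root has $(p,q)=(0,N+1)$. Moving from a node $m$ to its left child keeps $p$ and sets $q=m$. Moving to its right child keeps $q$ and sets $p=m$. This gives three facts.

- **(T1)** $p(n)=0$ if and only if $r_n=0$. Otherwise $m=p(n)$ is an ancestor of $n$, with $r_n=r_m+1$ and $\ell_n\ge\ell_m$.
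- **(T2)** $q(n)=N+1$ if and only if $\ell_n=0$. Otherwise $m=q(n)$ is an ancestor of $n$, with $\ell_n=\ell_m+1$.
- **(T3)** If $n$ has no left child, then $p(n)=n-1$ and no $m$ has $q(m)=n$. Otherwise the nodes with $q(m)=n$ are the left child $m_0$ of $n$ and its successive right children $m_1,\dots,m_J=n-1$. They satisfy
$$p(m_0)=p(n),\qquad p(m_j)=m_{j-1}\ \ (j\ge1),\qquad \ell_{m_j}=\ell_n+1,\qquad r_{m_j}=r_n+j.$$

The idea of the proof is to compare level $n$ with the slower level $p(n)$, rather than with its neighbor $n-1$.

### B.1 Analysis of the lower-level sequences

This subsection uses only Assumptions 1–4 and the conditions
$$\eta_k\le\frac1{\kappa^2BH},\qquad (1-\eta_k/2)\,\eta_k\le\eta_{k+1}\le\eta_k,\tag{10}$$
which hold in Theorems 1 and 2.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The increments grow at most linearly, so all iterates lie in $L^2$. We often drop the index $k$ and mark time $k+1$ by a superscript $+$.

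For $0\le n\le N$, let $\gamma_n=\lambda_n\beta_{k,n}$ and $\nu_n=\sigma\sqrt{\gamma_n}$. Then $\eta=\gamma_0\le\gamma_n\le\kappa^{-2}$. Let $\hat h_0=v(x,y^{1:N})/\lambda_0$, and let $\hat h_n=h^n(y^{n-1},y^n)/\lambda_n$ for $n\ge1$. Split $\psi^n_k/\lambda_n$ into its conditional mean $\bar\psi_n$ and a martingale difference $M_n$. The update becomes
$$y^{n,+}=y^n+\gamma_n(\hat h_n+\bar\psi_n+M_n),\qquad \|\bar\psi_n\|\le\nu_n,\qquad \|M_n\|_{L^2}\le\sigma.$$

For $n\ge1$, the residual $\varepsilon_n=y^n-y^{n,*}(y^{n-1})$ satisfies
$$\langle\varepsilon_n,\hat h_n\rangle\le-\|\varepsilon_n\|^2,\qquad\|\hat h_n\|\le\kappa\|\varepsilon_n\|.\tag{11}$$
Telescoping $\Phi_{j,n}(y^j)$ over $j=m,\dots,n$ gives
$$\|y^n-\Phi_{m,n}(y^m)\|\le G\sum_{j=m+1}^n\|\varepsilon_j\|.\tag{12}$$

**Smoothed reference points.** For $0\le n\le N$, let $U_n=0$ at time $0$, and define
$$U_n^+=(1-\kappa\gamma_n)U_n+\gamma_nM_n,\qquad z^n=y^n-U_n.$$
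We claim that
$$\|U_n\|_{L^2}^2\le2\nu_n^2/\kappa.\tag{13}$$
If this holds at time $k$, then by (10),
$$\|U_n^+\|_{L^2}^2\le(1-\kappa\gamma_n)\frac{2\nu_n^2}\kappa+\gamma_n\nu_n^2=\frac{2\nu_n^2}\kappa\Big(1-\frac{\kappa\gamma_n}2\Big)\le\frac{2(\nu_n^+)^2}\kappa.$$
So (13) follows by induction.

The increment $z^{n,+}-z^n=\gamma_n(\hat h_n+\bar\psi_n+\kappa U_n)$ is $\mathcal F_k$-measurable. Its norm $s_n:=\|z^{n,+}-z^n\|_{L^2}$ obeys
$$s_n\le\gamma_n\big(\|\hat h_n\|_{L^2}+(1+\sqrt{2\kappa})\nu_n\big).\tag{14}$$

**One-step contraction.** For $n\in[N]$ and $p=p(n)$, define
$$E_n=y^n-\Phi_{p,n}(z^p),\qquad e_n=\big(\|E_n\|_{L^2}^2+\nu_n^2\big)^{1/2},\qquad d_n=\|\varepsilon_n-E_n\|_{L^2}.$$
We have $E_n^+=X+\gamma_nM_n$, where
$$X=E_n+\gamma_n\hat h_n+\gamma_n\bar\psi_n-\big(\Phi_{p,n}(z^{p,+})-\Phi_{p,n}(z^p)\big)$$
is $\mathcal F_k$-measurable. Hence $\|E_n^+\|_{L^2}^2\le\|X\|_{L^2}^2+\gamma_n\nu_n^2$. By (11) and Lemma 5,
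$$\|X\|_{L^2}\le(1-\gamma_n/2)\|E_n\|_{L^2}+\kappa\gamma_nd_n+\gamma_n\nu_n+Gs_p.$$
Since $\nu_n^+\le\nu_n$, Lemma 6 yields
$$e_n^+\le(1-\gamma_n/2)e_n+\kappa\gamma_nd_n+2\gamma_n\nu_n+Gs_{p(n)}.\tag{15}$$
Also, (11), (14) and $\nu_n\le e_n$ give
$$s_n\le\kappa\gamma_n(4e_n+d_n),\qquad n\in[N].\tag{16}$$

**Errors coming from faster levels.** By (T3),
$$E_n-\varepsilon_n=\big[\Phi_{n-1,n}(y^{n-1})-\Phi_{n-1,n}(z^{n-1})\big]+\sum_{m:\,q(m)=n}\big[\Phi_{m,n}(z^m)-\Phi_{p(m),n}(z^{p(m)})\big].$$
The summand indexed by $m$ has norm at most
$$G\|z^m-\Phi_{p(m),m}(z^{p(m)})\|=G\|E_m-U_m\|.$$
By (13), $\|E_m-U_m\|_{L^2}\le\|E_m\|_{L^2}+\sqrt2\,\nu_m\le2e_m$. Therefore
$$d_n\le G\sqrt{2/\kappa}\;\nu_{n-1}+2G\sum_{m:\,q(m)=n}e_m.\tag{17}$$

Introduce the weighted errors and the noise level
$$\mu_n=Q^{\ell_n}2^{r_n},\qquad a_n=\mu_ne_n,\qquad\bar a=\frac1N\sum_{n=1}^Na_n,\qquad\zeta=\sigma\sqrt{GBH\eta}.$$
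Since $\mu_n\nu_n=2^{r_n}Q^{(3\ell_n+r_n)/2}\sigma\sqrt{B\eta}$, the definition of $H$ gives
$$1\le\mu_n\le\sqrt H,\qquad\mu_n\nu_n\le\zeta/\sqrt G,\qquad\nu_0\le\zeta/(16\sqrt\kappa).\tag{18}$$

We also have $\mu_n\nu_{n-1}\le\zeta/\sqrt{GQ}$. There are three cases.

- If $n$ has a left child, then $\mu_{n-1}\ge Q\mu_n$ by (T3), and (18) applies to $n-1$.
- If $n\ge2$ has no left child, then $n-1$ is an ancestor of $n$. So $\nu_{n-1}\le\nu_n/\sqrt Q$, and (18) applies to $n$.
- If $n=1$, then $r_1=0$ and $2\ell_1+1\le\max\{1,3\ell_1\}\le w(T)$. So $\mu_1\nu_0\le\sigma\sqrt{H\eta/Q}$.

Let $P'$ be the $N\times N$ matrix with $P'_{nm}=2\kappa G\mu_n/\mu_m$ if $q(m)=n$, and $P'_{nm}=0$ otherwise. By (T3), $P'_{nm_j}=2^{-j}/32$. Its row sums are thus at most $1/16$, and its column sums are at most $1/32$. Multiplying (17) by $\kappa\mu_n$ gives the first inequality below, and $\|\varepsilon_n\|_{L^2}\le e_n+d_n$ then gives the second:
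$$\kappa\mu_nd_n\le(P'a)_n+\zeta/4,\qquad\|\varepsilon_n\|_{L^2}\le a_n+(P'a)_n+\zeta/4.\tag{19}$$

**Drift coming from slower levels.** Suppose first that $p(n)=m\ge1$. By (T1), $\mu_n\gamma_m=(2/Q)\mu_m\gamma_n$. So (16) and (19) give
$$G\mu_ns_m\le\frac{\gamma_n}{32}\big(4a_m+(P'a)_m+\zeta/4\big).\tag{20}$$

Suppose next that $p(n)=0$. Assumption 2, (12) and (19) imply
$$\Big\|\hat h_0-\frac{v(x)}{\lambda_0}\Big\|_{L^2}\le\frac{NGL_{v,y}}{\lambda_0}\sum_{j=1}^N\|\varepsilon_j\|_{L^2}\le\Gamma(2\bar a+\zeta/4).\tag{21}$$
Put $V=\|v(x)\|_{L^2}/\lambda_0$. By (14) and (18), $s_0\le\eta(V+2\Gamma(\bar a+\zeta))$. Here $r_n=0$, so $\gamma_n=B\mu_n\eta$ and
$$G\mu_ns_0\le\gamma_n\Big(\frac{V}{64\kappa_0\Gamma}+\frac{\bar a+\zeta}{32}\Big).\tag{22}$$

Multiply (15) by $\mu_n$ and insert (18)–(20) and (22). For every $n\in[N]$ we obtain
$$a_n^+\le\Big(1-\frac{\gamma_n}2\Big)a_n+\gamma_n\Big((Pa)_n+\frac V{64\kappa_0\Gamma}+3\zeta\Big).\tag{23}$$
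The matrix $P$ is nonnegative and independent of $k$. Its row sums are at most $\frac1{16}+\frac1{32}(4+\frac1{16})<\frac14$.

### B.2 Analysis of the main sequence

Let $e_0=(\|x-x^*\|_{L^2}^2+\nu_0^2)^{1/2}$ and $a_0=e_0/(8\Gamma)$. Since $\eta\le\kappa_0^{-2}$, Assumption 5 and Lemma 5 give
$$\|x-x^*+\eta\,v(x)/\lambda_0\|\le(1-\eta/2)\|x-x^*\|.$$
Arguing as for (15), and using (18) and (21), we get $e_0^+\le(1-\eta/2)e_0+2\eta\Gamma(\bar a+\zeta)$. Equivalently,
$$a_0^+\le(1-\eta/2)a_0+\eta(\bar a+\zeta)/4.\tag{24}$$
Also $V\le\kappa_0e_0$, so the term involving $V$ in (23) is at most $a_0/8$.

**Establishing convergence.** Let $A_k$ be the maximum of $a_0,\dots,a_N$ at time $k$. We claim that
$$A_k\le\bar A_k:=48\zeta_k+\frac{k_0A_0}{k+k_0}.$$
This holds for $k=0$. If it holds at time $k$, then (23), (24) and $3\zeta_k\le\bar A_k/16$ give, for $0\le n\le N$,
$$a_n^+\le\Big(1-\frac{\gamma_n}8\Big)\bar A_k+3\gamma_n\zeta_k\le\Big(1-\frac{\gamma_n}{16}\Big)\bar A_k\le\Big(1-\frac1{k+k_0}\Big)\bar A_k\le\bar A_{k+1}.$$
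This proves the claim.

At time $0$ we have $z^n=y^n$, so (12) and (18) give
$$a_n\le G\sqrt{NH\mathcal R_0}+\zeta_0\qquad(n\in[N],\ k=0).\tag{25}$$
Hence $A_0\le G\sqrt{NH\mathcal E_0}+\zeta_0$, and
$$\bar A_k\le49\zeta_k+G\sqrt{NH\mathcal E_0}\,\frac{k_0}{k+k_0}.$$
By (19), $\mathcal E_k\le(64\Gamma^2+2N)\bar A_k^2$. This proves (5).

For almost sure convergence, (5) and (12) imply $\|\hat h_n+\bar\psi_n\|_{L^2}=O(k^{-1/2})$ for $0\le n\le N$. So $\sum_k\gamma_n(\hat h_n+\bar\psi_n)$ converges absolutely almost surely. The martingale $\sum_k\gamma_nM_n$ is bounded in $L^2$, so it also converges almost surely. Thus all iterates and residuals converge almost surely, and (5) identifies their limits. ∎

## Appendix C. Proof of Theorem 2

For a real sequence $(u_k)$, write $\|u\|_K=(\frac1K\sum_{k<K}u_k^2)^{1/2}$. Here $\zeta$ and $\gamma_n$ do not depend on $k$, and $\kappa_0=1$. Put
$$A=\max_{n\in[N]}\|a_n\|_K,\qquad I=G\sqrt{\frac{NH\mathcal R_0}{\eta K}},\qquad D=\sqrt{\frac{2\Delta}{L_v\eta K}}.$$

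### C.1 Analysis of the lower-level sequences

Fix $n\in[N]$ and let $\theta=\gamma_n/2\ge\eta$. Let $u_k$ and $t_k$ be the values at time $k$ of $(a_n-\zeta)_+$ and $2\big((Pa)_n+V/(64\Gamma)+3\zeta\big)$, respectively.

By (23), $u_{k+1}\le(1-\theta)u_k+\theta t_k$. Convexity gives $u_{k+1}^2\le(1-\theta)u_k^2+\theta t_k^2$, and summing gives
$$\sum_{k<K}u_k^2\le\frac{u_0^2}\theta+\sum_{k<K}t_k^2.$$
By (25) and the triangle inequality,
$$\|a_n\|_K\le\zeta+I+\frac A2+\frac{\|V\|_K}{32\Gamma}+6\zeta.$$
Taking the maximum over $n$, we obtain
$$A\le2I+\frac{\|V\|_K}{16\Gamma}+14\zeta.\tag{26}$$

### C.2 Analysis of the main sequence

Write $x^+-x=\eta(\bar g+\delta+M_0)$, where $\bar g=\nabla F(x)/L_v$ and $\delta=\hat h_0-\bar g+\bar\psi_0$. By (18) and (21), $\|\delta\|_{L^2}\le2\Gamma(\bar a+\zeta)$. Since $F$ is $L_v$-smooth and $\eta\le1$,

$$
\begin{aligned}
\frac{\mathbb E[F(x^+)-F(x)]}{L_v}&\ge\eta\,\mathbb E\langle\bar g,\bar g+\delta\rangle-\frac\eta2\|\bar g+\delta\|_{L^2}^2-\frac{\eta^2\sigma^2}2\\
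&=\frac\eta2\big(V^2-\|\delta\|_{L^2}^2-\nu_0^2\big).
\end{aligned}
$$

Summing over $k<K$ gives $\|V\|_K\le D+2\Gamma A+3\Gamma\zeta$.

**Establishing convergence.** Substituting this into (26) yields $A\le3I+D/\Gamma+18\zeta$. Hence $\|V\|_K\le C(D+\Gamma I+\Gamma\zeta)$. By (19),
$$\frac1K\sum_{k<K}\mathcal R_k\le N\Big(\frac{17}{16}A+\frac\zeta4\Big)^2.$$
These bounds imply (6). ∎

## Appendix D. Proof of Theorem 3

Fix a schedule and a compatible tree, and put $\rho=\kappa/4$. From Appendix B we keep only $p$, $q$ and (T1)–(T3). Let $x\in\mathbb R$ and $y^n=(u^n,z^n)\in\mathbb C^2\cong\mathbb R^4$. A level is *idle* if $h^n=-y^n$. In every instance below, the solution is the origin.

**A reduction.** Suppose that the noise-free recursion has a solution $(\bar y^n_k)_{0\le n\le N}$, defined for $k\ge k_1\ge1$, whose squared error multiplied by $k$ tends to infinity. Then some admissible noise gives $k\mathcal E_k\to\infty$.

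To see this, start at the origin and apply noise only at time $k_1-1$, namely
$$\psi^n_{k_1-1}=Z_n\,\bar y^n_{k_1}/\beta_{k_1-1,n}.$$
The $Z_n\in\{-1,0,1\}$ are independent and symmetric. Each is nonzero with a positive probability small enough that the variance of the noise is at most 1. With positive probability all $Z_n$ equal 1, and the iterates then follow $\bar y$.

If $b_n<1/2$ for some $0\le n\le N$, make all levels idle and take $v=-x$. Sequence $n$ then has a noise-free solution of size $k^{-b_n+o(1)}$, so the reduction proves (7). From now on we assume that every $b_n\ge1/2$.

### D.1 Analysis of one level

Consider level $n$, and write $b=b_n$ and $\beta_k=\beta_{k,n}$. Its *input* $t$ is either $0$ or one of the coordinates of $y^{n-1}$; for $n=1$ that coordinate is $x$. Given parameters $\omega\in[0,\kappa b/2]$ and $\omega'\in(0,\kappa b/2]$, set $h^n=\Psi(u-t,z)$, where
$$\Psi(e,z)=\Big(-\Big(2-\frac{i\omega}b\Big)e,\ \ \frac{i\omega'}bz-2\Big(1-\frac{|e|}{|z|}\Big)_+z\Big).\tag{27}$$
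The second component is $0$ at $z=0$. The coordinate $u$ resonates at frequency $\omega$. The coordinate $z$ rotates at frequency $\omega'$ and is undamped while $|z|\le|e|$.

The map $(1-|e|/|z|)_+z$ is soft thresholding, which is 1-Lipschitz in each of $z$ and $|e|$. So $\Psi$ is Lipschitz with constant $2+\kappa/2+2\sqrt2\le\kappa$. Moreover,
$$\langle(e,z),\Psi(e,z)\rangle=-2|e|^2-2|z|\,(|z|-|e|)_+\le-|e|^2-|z|^2.$$
This is clear for $|z|\le|e|$, and otherwise the two sides differ by $(|z|-|e|)^2$. Thus the level meets the requirements of $\mathcal P(N,\kappa)$, with the linear 1-Lipschitz fixed-point map $y^{n,*}=(t,0)$.

Fix $\delta\in(0,1/2]$ and a positive *envelope* $(\varpi_k)$ with $\varpi_{k+1}/\varpi_k=1-(\delta+o(1))/k$. A complex sequence $(t_k)$ is a *wave* of amplitude $R>0$ and frequency $\omega$ if
$$\frac{|t_k|}{\varpi_k}\to R,\qquad\frac{t_{k+1}}{t_k}=1+\frac{s+o(1)}k,\qquad s=-\delta+i\omega.$$

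**Lemma 3.** Consider a level with increment (27).

- (i) Suppose that the input is a wave of amplitude $R$ and frequency $\omega$, and that $u$ receives no noise. Then $u$ is a wave of frequency $\omega$ and amplitude at least $R$. Moreover, $|u_k-t_k|/\varpi_k$ converges to a limit of at least $R|s|/(2b)$.
- (ii) Suppose that $|u_k-t_k|/\varpi_k\to\theta>0$, and that $z$ starts from a nonzero value and receives no noise. Then $z$ is a wave of frequency $\omega'$ and amplitude at least $\theta$.

*Proof.* (i) Let $a=2-i\omega/b$, so that $ba+s=2b-\delta>0$. The ratio $\vartheta_k=u_k/t_k$ satisfies
$$\vartheta_{k+1}=\vartheta_k+\frac{(ba+o(1))-(ba+s+o(1))\vartheta_k}k.$$
By Lemma 7(a), $\vartheta_k\to\vartheta=ba/(2b-\delta)$. We have $|\vartheta|\ge1$ and $|\vartheta-1|=|s|/(2b-\delta)$. Finally,
$$u_{k+1}/u_k=1-\beta_ka(1-1/\vartheta_k)=1+(s+o(1))/k.$$

(ii) With $\chi_k=(1-|u_k-t_k|/|z_k|)_+\in[0,1]$,
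$$z_{k+1}=z_k\big(1+\beta_k(i\omega'/b-2\chi_k)\big).\tag{28}$$
The multiplier has a nonzero imaginary part, so $z_k$ never vanishes.

Let $l_k=\ln(|z_k|/\varpi_k)$. For all positive $\theta',\theta,r$,
$$|(1-\theta'/r)_+-(1-\theta/r)_+|\le|\theta'-\theta|/\min\{\theta',\theta\}.$$
Hence $\chi_k=(1-\theta e^{-l_k})_++o(1)$, and
$$l_{k+1}=l_k+\frac{\delta-2b(1-\theta e^{-l_k})_++o(1)}k.$$
By Lemma 7(b), $e^{l_k}\to2b\theta/(2b-\delta)\ge\theta$. Consequently $2b\chi_k\to\delta$, and (28) shows that $z$ is a wave of frequency $\omega'$. ∎

### D.2 Linking the levels

Call $(m,n)$, with $1\le m<n\le N$, a *link* if $m=p(n)$ or $n=q(m)$. The levels strictly between the ends of a link are descendants of both ends. By compatibility, the frequency $\omega_{mn}=\frac\kappa2\min\{b_m,b_n\}$ is therefore an admissible parameter at each of the levels $m,\dots,n$.

We configure a link as follows.

- Level $m$ has $\omega'=\omega_{mn}$.
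- Levels $m+1,\dots,n$ have $\omega=\omega_{mn}$ and no noise.
- Level $m+1$ has input $z^m$, and each level $j\in\{m+2,\dots,n\}$ has input $u^{j-1}$.

Parameters that are not prescribed take any admissible value. In particular, $\omega'$ at level $n$ remains free, so links can be concatenated.

**Lemma 4.** If $z^m$ is a wave of amplitude $R$ and frequency $\omega_{mn}$, and $z^n$ starts from a nonzero value, then $z^n$ is a wave of amplitude at least $\rho R\min\{1,b_m/b_n\}$. Its frequency is the parameter $\omega'$ of level $n$.

*Proof.* By repeated use of Lemma 3(i), the input of level $n$ is a wave of frequency $\omega_{mn}$ and amplitude at least $R$. Both parts of Lemma 3 at level $n$ then give an amplitude of at least $R\omega_{mn}/(2b_n)$. ∎

So a link $(p(n),n)$ multiplies the amplitude by at least $\rho\,b_{p(n)}/b_n$, and a link $(m,q(m))$ multiplies it by at least $\rho$.

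Now fix $n$ with $3\ell_n+r_n=w(T)$. By (T1), there is a chain $n_0<n_1<\dots<n_{r_n}=n$ with $p(n_0)=0$ and $p(n_j)=n_{j-1}$. By (T2), the chain $n,q(n),q(q(n)),\dots$ has exactly $\ell_n$ links inside $[N]$. Call its last level $n_*$. Levels beyond $n_*$ are idle and start at zero.

### D.3 Establishing the lower bound

**Case 1: $b_n<\rho^{\ell_n+r_n}/8$.** We show that the rate $1/k$ fails.

Start at a time after which $\alpha_k<4b_0$, with $x=1$ and $y^j=(0,1)$ for $1\le j\le n_*$. For the moment, prescribe
$$x_{k+1}=\big(1-\alpha_k/(4b_0)\big)x_k.\tag{29}$$
Take $\varpi_k=x_k$ and $\delta=1/4$. Then $x$ is a wave of amplitude 1 and frequency 0.

Give levels $1,\dots,n_0$ the parameter $\omega=0$, no noise, and the inputs $x,u^1,\dots,u^{n_0-1}$. By Lemma 3, $z^{n_0}$ is a wave of amplitude at least $1/(8b_{n_0})$.

Configure all links of both chains. By Lemma 4, $z^{n_*}$ is a wave of amplitude at least
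$$\frac1{8b_{n_0}}\cdot\rho^{r_n}\frac{b_{n_0}}{b_n}\cdot\rho^{\ell_n}>1.$$
Hence $|z^{n_*}_k|\ge x_k$ for all $k\ge k_1$, for some $k_1$.

Now define
$$v(x,y^{1:N})=-x+\min\Big\{\Big(1-\frac1{4b_0}\Big)x_+,\ |z^{n_*}|\Big\}.$$
This map is 1-Lipschitz in $y^{n_*}$. All fixed points have $z=0$, so $v(x)=-x$, and the instance lies in $\mathcal P(N,\kappa)$.

Along the trajectory just constructed, $v=-x_k/(4b_0)$ for $k\ge k_1$, in agreement with (29). The trajectory therefore solves the noise-free recursion (1) from time $k_1$ on. Since $x_k=k^{-1/4+o(1)}$, the reduction gives $k\mathcal E_k\to\infty$.

**Case 2: $b_n\ge\rho^{\ell_n+r_n}/8$.** We show that the noise of level $n$ is amplified.

Take $v=-x$ and $x_0=0$. Levels $1,\dots,n-1$ are idle and start at zero. Levels $n,\dots,n_*$ start at $(0,1)$, with the links from $n$ to $n_*$ configured as above.

Level $n$ has input $0$ and $\omega=0$. It receives the only noise in the system:
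$$\psi^n_k=(\pm\,i\,u^n_k/|u^n_k|,\ 0).$$
The signs are independent and fair, and $u/|u|$ is read as 1 at $u=0$. This noise is orthogonal to $u^n_k$, so
$$|u^n_{k+1}|^2=(1-2\beta_{k,n})^2|u^n_k|^2+\beta_{k,n}^2.$$
Thus $|u^n_k|$, $z^n_k$ and all later levels are deterministic. By Lemma 7(a),
$$k|u^n_k|^2\to\frac{b_n^2}{4b_n-1}\ge\frac{b_n}4.$$

Take $\varpi_k=k^{-1/2}$ and $\delta=1/2$. By Lemma 3(ii), $z^n$ is a wave of amplitude at least $\sqrt{b_n}/2$. By Lemma 4, $z^{n_*}$ has amplitude at least $\rho^{\ell_n}\sqrt{b_n}/2$. Since $z^{n_*}$ is a coordinate of the residual of level $n_*$,
$$\liminf_{k\to\infty}k\mathcal E_k\ge\frac{b_n\rho^{2\ell_n}}4\ge\frac{\rho^{3\ell_n+r_n}}{32}.$$
This proves (7).

The lower bound in (8) follows from $w(T)\ge w_N$ and $4^{w_N}\le N^{\log_\tau4}\le N^4$.

For the upper bound, apply Theorem 1 with an optimal tree. On $\mathcal P(N,\kappa)$ we have $\sigma=1$, $\Gamma=1+N^2$ and $B=64\Gamma$. So $\limsup_kk\mathcal E_k\le CN^6(256\kappa)^{w_N}$, and $256^{w_N}\le N^{15}$. ∎

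## Appendix E. Proof of Lemma 2 and Corollary 1

Condition (a) gives unique fixed points, Assumption 4 and $L_{h,n}=\kappa\lambda$. By the implicit function theorem, the transposed Jacobian of $y^{n,*}$ at $u$ is $J_n(u,y^{n,*}(u))$. With (b) this gives Assumption 1, and the chain rule gives $v(x)=\nabla F(x)$.

Each $y^n$ occurs in two factors of the product in (9). Each factor is $L'$-Lipschitz in $y^n$, and the norms of the remaining factors have product at most $G$. Hence $L_{v,y}=2GL'$.

After substituting $y^n=\Phi_{0,n}(x)$, each $J_n$ is $2GL'$-Lipschitz in $x$, and $\nabla f$ is $GL'$-Lipschitz in $x$. So $v(x)$ is Lipschitz with constant $L'+(2N+1)G^2L'\le2(N+1)G^2L'$.

Corollary 1 follows by inserting these constants and (4) into Theorems 1 and 2. ∎

## Appendix F. Technical lemmas

*Proof of Lemma 1.* The cost $3\ell+r$ strictly increases along edges. So any $N$ cheapest nodes of the infinite binary tree form a rooted subtree, which is optimal.

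Let $t(j)-1$ be the number of nodes of cost at most $j$. Then $t(-3)=t(-2)=t(-1)=1$. Splitting at the root gives $t(j)=t(j-1)+t(j-3)$ for $j\ge0$. By induction, $\tau^{j+1}\le t(j)\le\tau^{j+3}$. Since $w_N$ is the least $j$ with $t(j)>N$,
$$\tau^{w_N}\le t(w_N-1)\le N<t(w_N)\le\tau^{w_N+3}.\qquad∎$$

**Lemma 5.** Suppose that $\kappa\ge1$, $\langle\varepsilon,g\rangle\le-\|\varepsilon\|^2$, $\|g\|\le\kappa\|\varepsilon\|$ and $0<\gamma\le\kappa^{-2}$. Then for every vector $E$,
$$\|E+\gamma g\|\le(1-\gamma/2)\|E\|+\kappa\gamma\|\varepsilon-E\|.$$

*Proof.* We first find a matrix $S$ with $g=-S\varepsilon$, $\|S\|\le\kappa$, and $\langle u,Su\rangle\ge\|u\|^2$ for all $u$. If $\varepsilon=0$, take $S=I$.

Otherwise put $e=\varepsilon/\|\varepsilon\|$ and write $-g/\|\varepsilon\|=ae+e'$ with $e'\perp e$. Then $a\ge1$ and $a^2+\|e'\|^2\le\kappa^2$. The matrix $J=e'e^\top-e\,e'^\top$ is skew-symmetric with norm $\|e'\|$, so $S=aI+J$ has the required properties.

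It follows that $\|I-\gamma S\|^2\le1-2\gamma+\gamma^2\kappa^2\le(1-\gamma/2)^2$. The identity $E+\gamma g=(I-\gamma S)E-\gamma S(\varepsilon-E)$ completes the proof. ∎

**Lemma 6.** Let $u,f,\nu\ge0$ and $0<\gamma\le1$. If $t^2\le((1-\gamma/2)u+f)^2+\gamma\nu^2$, then
$$\sqrt{t^2+\nu^2}\le(1-\gamma/2)\sqrt{u^2+\nu^2}+f+\gamma\nu.$$

*Proof.* Since $1+\gamma\le(1+\gamma/2)^2$, the left side is at most the length of the plane vector $(1-\gamma/2)(u,\nu)+(f,\gamma\nu)$. Apply the triangle inequality. ∎

**Lemma 7.**

- (a) If complex sequences satisfy $l_{k+1}=l_k+(c_k-c'_kl_k)/k$ with $c_k\to c$ and $c'_k\to c'>0$, then $l_k\to c/c'$.
- (b) Let $\phi:\mathbb R\to\mathbb R$ be bounded and nonincreasing, with a unique zero $l^*$. If a real sequence satisfies $l_{k+1}=l_k+(\phi(l_k)+o(1))/k$, then $l_k\to l^*$.

*Proof.* (a) For large $k$,
$$|l_{k+1}-c/c'|\le\Big(1-\frac{c'}{2k}\Big)|l_k-c/c'|+o(1/k).$$
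Since $\sum_k1/k=\infty$, the distance tends to zero.

(b) Fix $\epsilon>0$. For large $k$, every step has length less than $\epsilon$. Whenever $|l_k-l^*|\ge\epsilon$, the step moves toward $l^*$ by at least $c_\epsilon/k$, for some $c_\epsilon>0$. The sequence therefore enters the $\epsilon$-neighborhood of $l^*$ and afterwards stays within distance $2\epsilon$ of $l^*$. ∎
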